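\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newcommand{\id}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\Hb}{\mathbb H}
\newcommand{\pr}{\mathbb P}
\newcommand{\ex}{\mathbb E}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Rc}{\mathcal R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\diff}{\,\mathrm d}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\allowdisplaybreaks

\begin{document}

\title[The sample size needed to detect serial correlation]{The sample size needed to detect Gaussian serial correlation in locally stationary functional time series}
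\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A locally stationary functional time series is called serially uncorrelated if its stationary approximations are. We ask how many observations are needed to refute this hypothesis when dependence assumptions are made on the approximations only. For every stationary Gaussian alternative with short memory, tested against series with sign-symmetric approximations, the answer is an explicit functional of the autocovariance operators, up to constant factors. The bounds are non-asymptotic and dimension-free. The lower bound holds already for i.i.d.\ Gaussian approximations. The upper bound, which assumes that the constant of local stationarity is at least the standard deviation of the curves, is attained by a test tailored to the alternative. For functional autoregressions with a small coefficient $\theta$, every order $\theta^{-\gamma}$ with $1<\gamma\le3$ occurs as the critical sample size. For Brownian innovations and kernels of rank one there is a phase transition at smoothness $2/3$.
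\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Whether consecutive curves are correlated is usually the first question asked of a functional time series. For vectors, the classical answer is the portmanteau statistic of \cite{BP70} and \cite{Hos80}, a sum of squared standardized autocorrelations. Curves cannot be standardized in this way, since their covariance operator has no bounded inverse. Functional versions therefore keep a few principal components \citep{GK07} or work with unstandardized autocovariances \citep{Zha16,KRS17}.

\cite{BDH23} carried the problem over to locally stationary series in the sense of \cite{Vog12} and \cite{vDE18}. Near each rescaled time $u$, such a series is close to a stationary process $X^{(u)}$, and the null hypothesis says that every $X^{(u)}$ is uncorrelated. Their work has been followed by tests with a growing number of lags \citep{BDW25} and by further tests for relevant correlations \citep{Bas24}.

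Although the hypothesis concerns the law of each $X^{(u)}$ separately, the theory rests on assumptions that tie different times together. In \cite{BDH23} these are joint cumulant conditions. In the general theory of \cite{DRW19}, the law of large numbers needs only ergodic approximations, but the central limit theorem needs all of them to be generated by one innovation sequence, with summable dependence; see also \cite{HR26}. This leaves a basic question. If we assume local stationarity and restrict only the laws of the approximations, which serial correlations can be detected, and from how many curves?

We answer this question for each individual stationary Gaussian alternative $Y$ with short memory. Let $\lambda_1\ge\lambda_2\ge\dots$ be the variances of the principal components of $Y$. Let $\kappa_k^2$ be the sum of the squared serial correlations of the $k$th component with itself and with the preceding components. Define $T^*(Y)$ by
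\begin{equation}\label{eq:intro}
\sum_k\kappa_k^2\,(T^*d_k-1)_+=1,\qquad d_k=\Big(\sum_{l\ge k}\lambda_l\kappa_l^2\Big)^{1/2}.
\end{equation}
Let $K$ be the constant in the definition of local stationarity, with $K^2\ge\ex\|Y_0\|^2$, and let the approximations be sign-symmetric under the null hypothesis. Theorem~\ref{thm:main} states that \emph{a sample size of order $KT^*(Y)$ is necessary and sufficient}. The constants depend only on the error probability, the order of local stationarity and a bound on the memory. No condition is placed on the eigenvalues, the smoothness of the curves or the strength of the correlation.

The formula also says how autocovariances should be standardized. If the squared correlations have a bounded sum, $1/T^*$ is comparable to the integral, over all ridge parameters, of the power $3/2$ of a ridge-regularized version of Hosking's functional. For a scalar autoregression with coefficient $\theta$ we get $T^*\asymp\theta^{-3}$, which corresponds to the rate of estimation at a single time point. Curves can behave very differently, because strong correlation may sit in components of small variance. Every exponent in $(1,3]$ occurs, so that correlations far below $T^{-1/2}$ can be detectable. Even the autoregressive kernels simulated by \cite{BDH23} lead to different exponents.

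We are not aware of an earlier characterization of this kind. Rate-optimal white noise tests for stationary scalar series are due to \cite{GGL13}. Closest in spirit is \cite{MS17}, who show in a sequence model that testing becomes as hard as estimation when the dependence of the noise is unrestricted. The aim of finding the sample size for every single instance is familiar from \cite{VV17}. Our test guards against perturbations of the data, as do Wasserstein-robust tests \citep{GXXX18}, and it uses self-normalization under symmetry \citep{Efr69}. The lower bound borrows from insider trading models \citep{Kyl85,Bac92} the idea of a drift that is invisible to an observer who lacks one piece of information. The main work is to do this near all times and for all principal components at once, with Lipschitz dependence on $u$ and without losing a logarithm.

Section~\ref{sec:math} describes the hypotheses and assumptions. The results are stated in Section~\ref{sec:main} and applied to autoregressions in Section~\ref{sec:models}. Section~\ref{sec:proofs} contains the proofs.

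\section{Mathematical Preliminaries}\label{sec:math}

Let $\Hb=L^2([0,1])$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Operator and Hilbert--Schmidt norms are written $\|\cdot\|_\op$ and $\|\cdot\|_\HS$, and $f\otimes g$ is the operator $\langle\cdot,g\rangle f$. For a random element $X$ we put $\|X\|_q=(\ex\|X\|^q)^{1/q}$.

\subsection{Locally stationary time series}
Fix $\rho\ge2$ throughout. A centred array $(X_{t,T})$ in $\Hb$ is \emph{locally stationary with constant $K$} if, for each $u\in[0,1]$, there is a strictly stationary, square-integrable process $X^{(u)}=(X_t^{(u)})_{t\in\Z}$ such that
\begin{equation}\label{eq:ls}
\|X_{t,T}-X_t^{(u)}\|_\rho\le K\Big(\Big|\frac tT-u\Big|+\frac1T\Big),\qquad 1\le t\le T,\ T\in\N.
\end{equation}
This is local stationarity of order $\rho$ as used by \cite{BDH23}, with the constant made explicit.

\subsection{Serial correlation in locally stationary time series}
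The null hypothesis is that every $X^{(u)}$ is serially uncorrelated. Some restriction on these processes is unavoidable. For example, if $Y$ is centred, stationary, Gaussian and $1$-dependent, the equal mixture of the laws of $(Y_t)$ and $((-1)^tY_t)$ is stationary and uncorrelated, and no test separates it from $Y$.

We let $\Nc_K$ be the class of arrays satisfying \eqref{eq:ls} in which each $X^{(u)}$ is \emph{sign-symmetric}: its law is unchanged when any of its coordinates $X_t^{(u)}$ are multiplied by $-1$. Such processes are uncorrelated. They may be dependent, and their covariance operators are arbitrary. All four null models of \cite{BDH23}, including the functional ARCH model, have sign-symmetric approximations. The subclass in which each $X^{(u)}$ is i.i.d.\ $N(0,\Gamma)$ is denoted by $\Nc_K(\Gamma)$.

For a stationary alternative $Y=(Y_t)_{t\in\Z}$, the smallest possible sum of error probabilities is
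\[
\Rc_{T,K}(Y)=\inf_\phi\Big\{\sup_{\Nc_K}\ex\phi(X_{1,T},\dots,X_{T,T})+1-\ex\phi(Y_1,\dots,Y_T)\Big\},
\]
where $\phi$ ranges over the measurable maps from $\Hb^T$ to $[0,1]$.

\subsection{Regularity conditions on the alternative}
For centred $Y$ let $\Gamma_h=\ex[Y_h\otimes Y_0]$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the finitely or infinitely many positive eigenvalues of $\Gamma_0$, with orthonormal eigenfunctions $e_k$. The standardized scores and their serial correlations are
\[
\zeta_{t,k}=\lambda_k^{-1/2}\langle Y_t,e_k\rangle,\qquad r_{kl}(h)=\ex[\zeta_{h,k}\zeta_{0,l}]\quad(h\ne0).
\]
We set $r(0)=0$. The matrices $r(h)$ satisfy $r(-h)=r(h)^\top$ and $\|r(h)\|_\op\le1$. Put
\[
\kappa_k^2(h)=\sum_{i,j:\ i\vee j=k}r_{ij}(h)^2,\qquad\kappa_k^2=\sum_{h\ge1}\kappa_k^2(h).
\]

\begin{condition}[Assumptions on the alternative]\label{cond}~
\begin{enumerate}
\item[(G)] \textbf{Gaussianity.} $Y$ is centred, stationary and Gaussian, and $\Gamma_h\ne0$ for some $h\ge1$.
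\item[(M)] \textbf{Short memory.} For some $H\in\N$,
\[
\sum_{h\ge1}\|r(h)\|_\op\le H,\qquad\sum_{h\ge1}h^2\kappa_k^2(h)\le H^2\kappa_k^2\quad\text{for all }k.
\]
\end{enumerate}
\end{condition}

Assumption (M) holds automatically if $\Gamma_h=0$ for $h>H$. It also holds for the autoregressions in Section~\ref{sec:models}. It permits $\sum_k\kappa_k^2=\infty$ as well as perfectly predictable components.

\section{Testing for serial correlation under local stationarity alone}\label{sec:main}

\subsection{The critical sample size}
Under Condition~\ref{cond} we have $\kappa_k^2\le2\sum_{h\ge1}\|r(h)\|_\op^2\le2H$. The numbers $d_k$ in \eqref{eq:intro} therefore decrease to zero, and
\begin{equation}\label{eq:d1}
d_1^2\le2H\,\ex\|Y_0\|^2 .
\end{equation}
The function
\[
J(x)=\sum_k\kappa_k^2(xd_k-1)_+,\qquad x\ge0,
\]
is finite, convex and unbounded, with $J(0)=0$. Hence $J(T^*)=1$ has a unique solution $T^*=T^*(Y)$, and $T^*d_1>1$.

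\begin{theorem}\label{thm:main}
There are constants $c,C\in(0,\infty)$, depending only on $H$ and $\rho$, such that the following holds for every $Y$ satisfying Condition~\ref{cond} and all $T\in\N$, $K>0$ and $\eps\in(0,1/2]$.
\begin{enumerate}
\item[(i)] If $T\le c\,\eps^3KT^*(Y)$, then $\Rc_{T,K}(Y)\ge1-\eps$.
\item[(ii)] If $T\ge C\eps^{-5}KT^*(Y)$ and $K^2\ge\ex\|Y_0\|^2$, then $\Rc_{T,K}(Y)\le\eps$.
\end{enumerate}
Both assertions remain true if $\Nc_K$ is replaced by any class between $\Nc_K(\Gamma_0)$ and $\Nc_K$.
\end{theorem}

In particular, consider any sequence of alternatives $Y^{[T]}$ that satisfy Condition~\ref{cond} with a common $H$ and have $\ex\|Y_0^{[T]}\|^2\le K^2$. Then $\Rc_{T,K}(Y^{[T]})\to0$ if $T/T^*(Y^{[T]})\to\infty$, and $\Rc_{T,K}(Y^{[T]})\to1$ if $T/T^*(Y^{[T]})\to0$. We have not tried to optimize the powers of $\eps$.

Two further expressions for $T^*$ are useful. Let $d(w)=d_k$ if $\sum_{l<k}\kappa_l^2\le w<\sum_{l\le k}\kappa_l^2$, and $d(w)=0$ if $w\ge\sum_l\kappa_l^2$. Define the regularized portmanteau functional
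\[
P(y)=\sum_{h\ge1}\big\|(\Gamma_0+y^2)^{-1/2}\,\Gamma_h\,(\Gamma_0+y^2)^{-1/2}\big\|_\HS^2,\qquad y>0.
\]
Its limit $P(0)=\sum_k\kappa_k^2$ is the population version of Hosking's statistic.

\begin{proposition}\label{prop:formula}
Suppose that Condition~\ref{cond} holds.
\begin{enumerate}
\item[(i)] We have $1\le T^*\int_0^1d(w)\diff w\le2$.
\item[(ii)] If $P(0)<\infty$, then, with absolute constants $c,C\in(0,\infty)$,
\[
\frac c{1+P(0)}\int_0^\infty P(y)^{3/2}\diff y\le\frac1{T^*}\le C\int_0^\infty P(y)^{3/2}\diff y .
\]
\end{enumerate}
\end{proposition}

\subsection{A test that attains the critical sample size}\label{sec:test}
By \eqref{eq:ls}, the $t$th observation reveals $X_t^{(0)}$ up to an error of order $Kt/T$. Components of small variance can thus be trusted only for small $t$. This suggests a ridge parameter that grows with $t$.

Fix $a>0$ and an integer $N\ge2H$. Put $\Lambda=2NT^*$ and $\bar t=t\vee N$, and let $T_0\ge2N$ be the largest integer below $\Lambda d_1$. For $1\le t\le T_0$ define $\nu_t>0$ and weights $w_k(t)$ by
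\begin{equation}\label{eq:ridge}
w_k(t)=\frac{\lambda_k}{\lambda_k+\nu_t},\qquad\sum_k\lambda_k\kappa_k^2\{1-w_k(t)\}^2=(\bar t/\Lambda)^2 .
\end{equation}
The sum increases continuously and strictly from $0$ to $d_1^2$ as a function of $\nu_t$. So $\nu_t$ is well defined and non-decreasing in $t$. Put
\[
v_t=\sum_kw_k(t)\kappa_k^2\le d_1^2/\nu_t,\qquad\mu=\sum_{t=1}^{T_0}v_t .
\]
For $s\ne t$ let $b_{ts}$ be the operator with matrix
\[
\langle b_{ts}e_l,e_k\rangle=\frac{w_{k\vee l}(s\vee t)\,r_{kl}(t-s)}{\sqrt{\lambda_k\lambda_l}}
\]
on the closed span of the $e_k$, extended by zero. It is bounded by \eqref{eq:schur} below, and $b_{st}=b_{ts}^*$. For $x\in\Hb^{T_0}$ let $q_{st}(x)=\langle x_t,b_{ts}x_s\rangle$ and
\[
Q(x)=\sum_{s<t}q_{st}(x),\qquad S(x)^2=\sum_{s<t}q_{st}(x)^2,\qquad|x|_*^2=\sum_t\frac{\|x_t\|^2}{\nu_t}.
\]
With $X=(X_{1,T},\dots,X_{T_0,T})$, we reject the null hypothesis if
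\begin{equation}\label{eq:test}
\inf_{|\delta|_*^2\le\mu/N}\Big[Q(X-\delta)-a\big\{S(X-\delta)+\sqrt\mu\big\}\Big]>0 .
\end{equation}
In words, the self-normalized statistic must be significant for every small perturbation of the data. The infimum is measurable, by continuity and separability.

\begin{theorem}\label{thm:test}
Suppose that Condition~\ref{cond} holds and that $T\ge T_0$.
\begin{enumerate}
\item[(i)] For every array in $\Nc_K$, the test \eqref{eq:test} rejects with probability at most
\[
a^{-2}+16N^3(KT^*/T)^2 .
\]
\item[(ii)] For every array satisfying \eqref{eq:ls} in which $X^{(0)}$ has the law of $Y$, it fails to reject with probability at most
\[
C_H(1+a)N^{-1/2}+16N^3(KT^*/T)^2,
\]
where $C_H$ depends only on $H$.
\end{enumerate}
\end{theorem}

Part (ii) covers time-varying alternatives as well as $Y$ itself. In part (i), symmetry can be replaced by the moment bound $\ex Q(X^{(0)})^2\le\mu$. This holds, for instance, if $X^{(0)}$ is i.i.d.\ and centred with covariance operator at most $\Gamma_0$. Like a Neyman--Pearson test, \eqref{eq:test} depends on the alternative. We do not claim that one test attains $T^*(Y)$ for all $Y$ simultaneously.

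\subsection{Hiding serial correlation in an uncorrelated array}
Below the critical sample size, a null array can reproduce the alternative exactly, with probability close to one.

\begin{theorem}\label{thm:hide}
There is a constant $c>0$, depending only on $H$ and $\rho$, with the following property. Suppose that Condition~\ref{cond} holds, $\eps\in(0,1/2]$ and $T\le c\,\eps^3KT^*(Y)$. Then one can construct an array in $\Nc_K(\Gamma_0)$, a copy of $(Y_1,\dots,Y_T)$, and an event $A$ of probability $1-\eps$ that is independent of this copy, such that
\[
(X_{1,T},\dots,X_{T,T})=(Y_1,\dots,Y_T)\quad\text{on }A .
\]
All entries of the array have $L^q$-norm at most $2\|Y_0\|_q$, for every $q\ge1$.
\end{theorem}

For $\rho=4$, these arrays satisfy the local stationarity and moment assumptions (A1) and (A2) of \cite{BDH23}. The next result shows that, as far as worst-case size is concerned, their cumulant assumption (A3) cannot be replaced by assuming that the approximations are i.i.d.\ Gaussian.

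\begin{corollary}\label{cor:size}
Consider the bootstrap test of \cite{BDH23} for the classical hypothesis, with a fixed maximal lag, a nominal level $\alpha\in(0,1)$, and any block lengths and number of replications. For every $K>0$, its largest rejection probability over the arrays in $\Nc_K$ with i.i.d.\ Gaussian approximations tends to one as $T\to\infty$.
\end{corollary}

The processes $X^{(u)}$ in Theorem~\ref{thm:hide} are stationary for each $u$, as the definition demands. We do not assert that they are jointly stationary for different values of $u$.

\section{Autoregressive Models}\label{sec:models}

Let $(B_t)$ be i.i.d.\ centred Gaussian curves with covariance operator $\Gamma_B$. Below, $Y$ is the stationary solution of the given recursion, and $\asymp$ refers to $\theta\downarrow0$ with everything else fixed. In all cases Condition~\ref{cond} holds with $H=2$ for small $\theta$. The first model shows the effect of the eigenvalues.

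\begin{corollary}\label{cor:scalar}
Let $Y_t=\theta Y_{t-1}+B_t$, where the $k$th eigenvalue of $\Gamma_B$ is of exact order $k^{-b}$ for some $b>1$. Then
\[
T^*\asymp\begin{cases}\theta^{-b}&\text{if }b<3,\\ \theta^{-3}/\log(1/\theta)&\text{if }b=3,\\ \theta^{-3}&\text{if }b>3.\end{cases}
\]
\end{corollary}

The second shows the effect of the shape of the predictable part of the curve.

\begin{corollary}\label{cor:rank}
Let $Y_t=\theta\langle Y_{t-1},g\rangle f+B_t$, where $f\ne0$ and $\Gamma_Bg\ne0$. Then
\begin{equation}\label{eq:rank}
\frac1{T^*}\asymp\int_0^1\min\{1,\theta^2F(y)\}^{3/2}\diff y,\qquad F(y)=\langle(\Gamma_B+y^2)^{-1}f,f\rangle .
\end{equation}
Suppose that the $B_t$ are Brownian motions or Brownian bridges, and that the coefficients of $f$ in the eigenbasis of $\Gamma_B$ have modulus of exact order $k^{-s-1/2}$ as $k\to\infty$, where $s>0$. Then
\[
T^*\asymp\begin{cases}\theta^{-1/(1-s)}&\text{if }s<2/3,\\ \theta^{-3}/\log(1/\theta)&\text{if }s=2/3,\\ \theta^{-3}&\text{if }s>2/3.\end{cases}
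\]
\end{corollary}

For $s<1/2$ the boundary $\theta\asymp T^{-(1-s)}$ lies below $T^{-1/2}$. The test \eqref{eq:test} then detects alternatives with $\sqrt T\|\Gamma_h\|_\HS\to0$ for all $h\ge1$.

Consider finally the models $(\mathrm A_1)$--$(\mathrm A_3)$ of \cite{BDH23}, with the constant in front of the kernel replaced by $\theta$. The first two have $f(\tau)=g(\tau)=\exp(\tau^2/2)$. Integration by parts gives the coefficients
\[
\frac{\sqrt2}{(k-1/2)\pi}+O(k^{-2})\qquad\text{and}\qquad\frac{\sqrt2\,\{1-(-1)^k\sqrt e\}}{k\pi}+O(k^{-2})
\]
for Brownian motion and Brownian bridge innovations, respectively. Thus $s=1/2$ and $T^*\asymp\theta^{-2}$, so the rate $T^{-1/2}$ is attainable without any joint cumulant condition. In $(\mathrm A_3)$ the autoregressive operator is $\theta\Gamma_B$, and the scores are independent scalar autoregressions. Here $\kappa_k\asymp\theta k^{-2}$ and $\lambda_k\asymp k^{-2}$, so Proposition~\ref{prop:formula}(i) gives $T^*\asymp\theta^{-3}$. Kernels with the same Hilbert--Schmidt norm can therefore require sample sizes of different orders.

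\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the array of Theorem~\ref{thm:hide} and any test, $\ex\phi(X)\ge(1-\eps)\ex\phi(Y)$. This proves (i).

For (ii), apply Theorem~\ref{thm:test} with $a=2\eps^{-1/2}$ and $N=\lceil C'\eps^{-3}\rceil$. Here $C'\ge2H$ is chosen, depending only on $H$, so that $C_H(1+a)N^{-1/2}\le\eps/4$. If $C$ is large enough, then $32N^3(KT^*/T)^2\le\eps/2$ and, by \eqref{eq:d1}, $T\ge2NT^*\sqrt{2H}K\ge T_0$. The two error bounds add up to at most $\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:formula}]
(i) We have $1=\int_0^\infty(T^*d(w)-1)_+\diff w\ge T^*\int_0^1d-1$, which is the upper bound. Since $d$ is non-increasing, the integrand is positive exactly on a bounded interval $[0,w_0)$. Hence
\[
1+w_0=T^*\int_0^{w_0}d\le(1\vee w_0)\,T^*\int_0^1d,
\]
which gives the lower bound.

(ii) Let $I=\sum_k\kappa_k^2d_k$. From $xI-P(0)\le J(x)\le xI$ we obtain $I/(1+P(0))\le1/T^*\le I$. It remains to compare $I$ with $\int P^{3/2}$.

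For $j\in\Z$, let band $j$ consist of the $k$ with $2^{-j-1}<\sqrt{\lambda_k}\le2^{-j}$. Let $a_j^2$ be the sum of $\kappa_k^2$ over this band, and put $c_j=2^{-j/3}a_j$. For $k$ in band $j$ we have $d_k\le\sum_{i\ge j}2^{-i}a_i$. On the other hand, band $j$ contributes at least $2^{-j-1}\int_0^{a_j^2}\sqrt w\diff w=c_j^3/3$ to $I$. By H\"older's inequality,
\[
\frac13\sum_jc_j^3\le I\le\sum_j\sum_{i\ge j}2^{-2(i-j)/3}c_j^2c_i\le C\sum_jc_j^3 .
\]
With $w_k=\lambda_k/(\lambda_k+y^2)$, the quantity $P(y)=\sum_{h\ge1}\sum_{k,l}w_kw_lr_{kl}(h)^2$ lies between $\sum_kw_k^2\kappa_k^2$ and $\sum_kw_k\kappa_k^2$. If $2^{-j-1}<y\le2^{-j}$, then $w_k\ge1/5$ on band $j$ and $w_k\le1\wedge4^{j+1-i}$ on band $i$. Therefore
\[
c_j^2/25\le2^{-2j/3}P(y)\le4\sum_i2^{-2|i-j|/3}c_i^2 .
\]
Young's convolution inequality in $\ell^{3/2}$ shows that $\int P^{3/2}$ is also comparable to $\sum_jc_j^3$.
\end{proof}

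\begin{proof}[Proof of Theorem~\ref{thm:test}]
All time indices range over $1,\dots,T_0$.

\emph{Step 1: the weights.} The weights $w_k(t)$ are non-increasing in $k$ and in $t$. Since $\lambda_k(1-w_k(t))/\nu_t=w_k(t)$, equation \eqref{eq:ridge} implies
\begin{equation}\label{eq:w1}
\frac{(\bar t/\Lambda)^2}{\nu_t}=\nu_t\sum_k\frac{w_k(t)^2\kappa_k^2}{\lambda_k}=\sum_k\kappa_k^2w_k(t)\{1-w_k(t)\}\le v_t .
\end{equation}
Keeping only the terms with index at least $k$ in \eqref{eq:ridge} gives $w_k(t)\ge1-\bar t/(\Lambda d_k)$. If $T^*d_k>1$, then $\Lambda d_k>2N$, and so $w_k(t)\ge1/2$ for $t\le\Lambda d_k/2$. Together with $v_1=\dots=v_N$, this yields
\begin{equation}\label{eq:w2}
\mu\ge\frac18\sum_{k:\,T^*d_k>1}\kappa_k^2\Lambda d_k\ge\frac N4J(T^*)=\frac N4,\qquad v_t\le v_1\le\frac\mu N .
\end{equation}
The matrix with entries $\min\{w_k(t),w_l(t)\}/\sqrt{\lambda_k\lambda_l}$ is positive semidefinite, and its diagonal is bounded by $1/\nu_t$. By Schur's theorem \citep[Section~1.4]{Bha07}, entrywise multiplication by a positive semidefinite matrix multiplies the operator norm by at most the largest diagonal entry. Applying this to finite sections gives
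\begin{equation}\label{eq:schur}
\|b_{ts}\|_\op\le\frac{\|r(t-s)\|_\op}{\sqrt{\nu_s\nu_t}},\qquad\text{and hence}\qquad\sum_{s<t}|q_{st}(\delta)|\le H|\delta|_*^2 .
\end{equation}

\emph{Step 2: the level.} For any array satisfying \eqref{eq:ls}, we have $\|X_{t,T}-X_t^{(0)}\|_2\le2K\bar t/T$. By \eqref{eq:w1}, $\ex|X-X^{(0)}|_*^2\le4(K\Lambda/T)^2\mu$. Thus
\begin{equation}\label{eq:cone}
\pr\big(|X-X^{(0)}|_*^2>\mu/N\big)\le16N^3(KT^*/T)^2 .
\end{equation}
Outside this event, rejection implies $Q(X^{(0)})>a\{S(X^{(0)})+\sqrt\mu\}$. If the coordinates of a fixed $x$ are multiplied by independent random signs, then $S$ is unchanged and $Q$ has second moment $S(x)^2$. Sign symmetry and Chebyshev's inequality prove (i).

\emph{Step 3: the statistic at $Y$.} By (M), the Cauchy--Schwarz inequality and \eqref{eq:w2},
\[
\ex Q(Y)=\sum_k\sum_{h\ge1}\kappa_k^2(h)\sum_{t>h}w_k(t)\ge\mu-\sum_kw_k(1)\sum_{h\ge1}h\kappa_k^2(h)\ge\mu-Hv_1\ge\frac\mu2 .
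\]
The covariance matrix $\Sigma$ of the scores has norm at most $1+2H\le3H$. A Gaussian quadratic form satisfies $\var(\zeta^\top M\zeta)\le2\|\Sigma\|_\op^2\|M\|_\HS^2$; the infinite-dimensional case follows by projection. The squared coefficients of $Q(Y)$ in terms of the scores sum to at most $\mu$. Consequently
\[
\var Q(Y)\le18H^2\mu,\qquad\ex S(Y)^2\le18H^2\mu+\sum_tv_t^2\le18H^2\mu+\mu^2/N .
\]
Next put
\[
\Xi_1^2=\sum_t\nu_t\Big\|\sum_{s\ne t}b_{ts}Y_s\Big\|^2,\qquad\Xi_2^2=\sum_t\nu_t\sum_{s\ne t}\|b_{ts}Y_s\|^2 .
\]
The coefficient of $\zeta_{s,l}$ in $\langle b_{ts}Y_s,e_k\rangle$ has modulus at most $w_{k\vee l}(t)|r_{kl}(t-s)|/\sqrt{\lambda_{k\vee l}}$. By \eqref{eq:w1}, the squares of these coefficients, summed over $s$, $k$ and $l$, are at most $2v_t/\nu_t$. Hence $\ex\Xi_1^2\le6H\mu$ and $\ex\Xi_2^2\le2\mu$.

\emph{Step 4: the power.} Expand
\[
q_{st}(Y+\delta)=q_{st}(Y)+\langle\delta_t,b_{ts}Y_s\rangle+\langle\delta_s,b_{st}Y_t\rangle+q_{st}(\delta).
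\]
The Cauchy--Schwarz inequality and \eqref{eq:schur} give
\[
|Q(Y+\delta)-Q(Y)|\le|\delta|_*\Xi_1+H|\delta|_*^2,\qquad S(Y+\delta)\le S(Y)+\sqrt2\,|\delta|_*\Xi_2+H|\delta|_*^2 .
\]
Define
\[
R=|Q(Y)-\ex Q(Y)|+S(Y)+\sqrt\mu+2\sqrt{\mu/N}\,(\Xi_1+\sqrt2\,\Xi_2)+4H\mu/N .
\]
Simultaneously for all $|\delta|_*\le2\sqrt{\mu/N}$, we have $Q(Y+\delta)\ge\mu/2-R$ and $S(Y+\delta)+\sqrt\mu\le R$. Since $\sqrt\mu\le2\mu/\sqrt N$ by \eqref{eq:w2}, Step~3 shows that $\ex R\le C_H\mu/(2\sqrt N)$ for a suitable $C_H$.

Now take $Y=X^{(0)}$. Outside the event in \eqref{eq:cone}, the infimum in \eqref{eq:test} is at least $\mu/2-(1+a)R$. Markov's inequality proves (ii).
\end{proof}

The proof of Theorem~\ref{thm:hide} uses two lemmas. The first is a coordinatewise Gaussian version of a familiar bound on transport costs along a linear interpolation; compare \cite{Pey18}. The second is a standard stability estimate, in which we need the exponent to be linear in $V$.

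\begin{lemma}\label{lem:transport}
Let $\Sigma_0\ge0$ and $\Sigma_1\ge I/2$ be finite symmetric matrices with $\Sigma_1-\Sigma_0=M+M^\top$. There is a matrix $\Phi$ such that, for $y\sim N(0,\Sigma_1)$, we have $\Phi y\sim N(0,\Sigma_0)$ and $\ex(\Phi y-y)_i^2\le8\sum_jM_{ij}^2$ for all $i$.
\end{lemma}

\begin{proof}
For $s\in(0,1]$ let $\Sigma_s=(1-s)\Sigma_0+s\Sigma_1\ge sI/2$. Solve $\dot\Phi_s=M\Sigma_s^{-1}\Phi_s$ with $\Phi_1=I$. Both $\Phi_s\Sigma_1\Phi_s^\top$ and $\Sigma_s$ solve the linear equation $\dot\Pi=M\Sigma_s^{-1}\Pi+\Pi\Sigma_s^{-1}M^\top$ with $\Pi_1=\Sigma_1$, so they coincide. Thus $\dot\Phi_sy$ has covariance $M\Sigma_s^{-1}M^\top\le(2/s)MM^\top$. As $\int_0^1(2/s)^{1/2}\diff s=\sqrt8$, the limit $\Phi=\lim_{s\downarrow0}\Phi_s$ exists and has the stated properties.
\end{proof}

\begin{lemma}\label{lem:gronwall}
Let $W$ be a Brownian motion and $g\ge0$ a deterministic function with $\int_0^{s_0}g^2\le V$. Let $U$ be a bounded It\^o process with $U_0=0$ and $\mathrm dU=\alpha\diff W+\alpha'\diff s$, where $|\alpha|\le g|U|+f$ and $|\alpha'|\le g(g|U|+f)$ for some process $f\ge0$. Then, for $q\ge2$,
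\[
\Big\|\sup_{s\le s_0}|U_s|\Big\|_q\le C_qe^{C_qV}F,\qquad F=\Big\|\Big(\int_0^{s_0}f^2\Big)^{1/2}\Big\|_q .
\]
\end{lemma}

\begin{proof}
For $v\in(0,1]$, cut $[0,s_0]$ into at most $1+V/v$ intervals, on each of which $\int g^2\le v$. Let $a_j$ be the $L^q$-norm of the supremum of $|U|$ over the first $j$ intervals. The Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities give $a_j\le a_{j-1}+C_q'(\sqrt v\,a_j+F)$ with some $C_q'\ge1$. Choose $v=(2C_q')^{-2}$ and iterate $a_j\le2a_{j-1}+2C_q'F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hide}]
In this proof, $C$ denotes constants that depend only on $\rho$. Let $c_0\in(0,(8H)^{-2}]$ be a small constant, to be fixed in Step~3. Put
\[
\Lambda=c_0\eps^2T^*,\qquad L_k=\Lambda d_k,
\]
and let $n\ge0$ be the number of $k$ with $L_k>1$. The process $X^{(u)}$ will imitate the $k$th component of $Y$ within distance about $L_k$ of $uT$. By convexity of $J$,
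\begin{equation}\label{eq:budget}
\sum_{k\le n}\kappa_k^2\le\sum_{k\le n}\kappa_k^2L_k\le J(2\Lambda)\le2\Lambda/T^*=2c_0\eps^2 .
\end{equation}
Since $\lambda_k\kappa_k^2=d_k^2-d_{k+1}^2$, we also have, for $y>0$,
\begin{equation}\label{eq:tail}
\sum_{k:\,d_k\ge y}\lambda_k\kappa_k^2d_k^{-4}\le\int_0^\infty\min(w^{-2},y^{-4})\diff w=2y^{-2}.
\end{equation}
We repeatedly use Minkowski's inequality in the form $\|\sum_k\sqrt{\lambda_k}z_ke_k\|_\rho^2\le\sum_k\lambda_k\|z_k\|_\rho^2$.

\emph{Step 1: serial correlation as a random shift.} Choose a finite $n'\ge n$ with $\sum_{k>n'}\lambda_k\le\Lambda^{-2}$. For $j\in\{n,n'\}$ define matrices indexed by $\{1,\dots,T\}\times\{1,\dots,n'\}$ through
\[
M^{[j]}_{(t,k),(s,l)}=r_{kl}(t-s)\big(\id\{l<k\}+\tfrac12\id\{l=k\}\big)\id\{k\le j\},\qquad G^{[j]}=M^{[j]}+M^{[j]\top}.
\]
Row $(t,k)$ of $M^{[j]}$ has squared norm at most $\kappa_k^2$. The matrix $I+G^{[n']}$ is the covariance matrix of the first $n'$ scores of $Y_1,\dots,Y_T$. By (M), the Cauchy--Schwarz inequality and \eqref{eq:budget},
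\[
\|G^{[n]}\|_\op\le2\sum_{h\ge1}\Big(\sum_{k\le n}\kappa_k^2(h)\Big)^{1/2}\le2\sqrt2H\Big(\sum_{k\le n}\kappa_k^2\Big)^{1/2}\le4H\sqrt{c_0}\le\frac12 .
\]

Let $(\xi_{t,k})$ and $(\eta_{t,k})$ be independent arrays of i.i.d.\ standard normal variables, for $t\in\Z$ and all $k$. Apply Lemma~\ref{lem:transport} to the finite block of $\eta$, with $\Sigma_1=I$ and $\Sigma_0=I+2G^{[n]}$. We obtain a linear function $m$ of $\eta$ such that $\eta+m$ has covariance $I+2G^{[n]}$ on this block, and
\begin{equation}\label{eq:m}
\ex m_{t,k}^2\le32\kappa_k^2,\qquad m_{t,k}=0\quad\text{for }k>n .
\end{equation}
Set $m=0$ outside the block, and put
\[
Y_t'=\sum_k\sqrt{\lambda_k/2}\,(\xi_{t,k}+m_{t,k}+\eta_{t,k})\,e_k,\qquad1\le t\le T.
\]
The first $n'$ scores of $Y'$ have covariance $I+G^{[n]}\ge I/2$. Apply Lemma~\ref{lem:transport} to them, with $\Sigma_0=I+G^{[n']}$ and $M=M^{[n]}-M^{[n']}$. Complete the resulting scores to a copy of $(Y_1,\dots,Y_T)$ by drawing the remaining ones from their conditional law, using independent randomness. The rows of $M$ with $k\le n$ vanish, so
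\begin{equation}\label{eq:YY}
\|Y_t-Y_t'\|_\rho^2\le C\Big(d_{n+1}^2+\sum_{k>n'}\lambda_k\Big)\le C\Lambda^{-2}.
\end{equation}

\emph{Step 2: the approximating processes.} For $1\le t\le T$ and $k\le n$ let
\[
I_{t,k}=[(k-1)T+t-1,\ (k-1)T+t).
\]
Thus the components are traversed in order of decreasing variance. Realize $\xi_{t,k}$ as the increment over $I_{t,k}$ of a Brownian motion $W$ on $[0,nT]$, independent of $\eta$ and of the other entries of $\xi$. Let $A$ be an event of probability $1-\eps$, independent of everything introduced so far.

Let $D(z)=(1-2|z|)_+^3$ and $\psi(y)=\min\{1,(2-2y)_+\}$. For $x>0$ put $\varphi(x,z)=\psi(x/D(z))$, read as zero if $D(z)=0$. Then $0\le\varphi\le1$, and $\varphi$ vanishes if $x\ge1$ or $|z|\ge1/2$. Its derivatives vanish unless $D(z)/2\le x\le D(z)$. Hence, for $|z|<1/2$ and wherever the derivatives exist,
\begin{equation}\label{eq:phi}
|\partial_z\varphi|\le12\min\Big\{x^{-1/3},\frac1{1-2|z|}\Big\},\qquad|\partial_x\varphi|\le\frac{4x}{D(z)^2},\qquad1-\varphi\le\frac{4x^2}{D(z)^2}.
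\end{equation}
Put $p(z)=1-\eps+\eps z$ and
\[
x_{t,k}(u)=\frac{|t-uT|+1}{L_k},\qquad\sigma_u(s,z)=\frac{m_{t,k}}\eps\,p(z)\,\varphi(x_{t,k}(u),z)\quad(s\in I_{t,k}).
\]
For $|z|\le1/2$ let $\beta(z)=\eps/p(z)$ on $A$ and $\beta(z)=-1/(1-z)$ on $A^c$, and extend $\beta$ continuously by constants. Then $|\beta|\le2$, and $\beta$ has Lipschitz constant at most $4$. Conditionally on $\eta$ and $\id_A$, solve
\begin{equation}\label{eq:sde}
\mathrm dZ_s^{(u)}=\sigma_u(s,Z_s^{(u)})\diff W_s^{(u)},\qquad\mathrm dW_s^{(u)}=\mathrm dW_s+\beta(Z_s^{(u)})\sigma_u(s,Z_s^{(u)})\diff s,
\end{equation}
starting from zero. The coefficients are bounded and Lipschitz in $z$, so there is a unique strong solution. They vanish at $z=\pm1/2$. Therefore $1\pm2Z^{(u)}$ are stochastic exponentials, and $|Z^{(u)}|<1/2$ throughout.

We claim that, given $\eta$ alone, $W^{(u)}$ is a Brownian motion. Let $\tilde W$ be the coordinate process under Wiener measure $\mathbb Q$, and solve $\mathrm dZ=\sigma_u(s,Z)\diff\tilde W$ with $Z_0=0$. Then $Z$ is a martingale with values in $(-1/2,1/2)$. Define
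\[
\mathbb Q_1=\frac{p(Z_{nT})}{1-\eps}\,\mathbb Q,\qquad\mathbb Q_0=(1-Z_{nT})\,\mathbb Q .
\]
By Girsanov's theorem, $\tilde W$ has drift $\eps\sigma_u/p(Z)$ under $\mathbb Q_1$ and drift $-\sigma_u/(1-Z)$ under $\mathbb Q_0$. By uniqueness in law for \eqref{eq:sde}, these measures are the laws of $W^{(u)}$ given $A$ and given $A^c$. The claim follows from $(1-\eps)\mathbb Q_1+\eps\mathbb Q_0=\mathbb Q$.

Let $\xi_{t,k}^{(u)}$ be the increment of $W^{(u)}$ over $I_{t,k}$. With $\gamma=\beta p/\eps$, this means
\begin{equation}\label{eq:xi}
\xi_{t,k}^{(u)}=\xi_{t,k}+m_{t,k}\int_{I_{t,k}}\gamma(Z_s^{(u)})\,\varphi(x_{t,k}(u),Z_s^{(u)})\diff s .
\end{equation}
Note that $\gamma=1$ on $A$, and that $|\gamma|,|\gamma'|\le C/\eps$ on $(-1/2,1/2)$ in either case. For all other pairs $(t,k)$ put $\xi_{t,k}^{(u)}=\xi_{t,k}$. By the claim,
\[
X_t^{(u)}=\sum_k\sqrt{\lambda_k/2}\,(\xi_{t,k}^{(u)}+\eta_{t,k})\,e_k,\qquad t\in\Z,
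\]
is an i.i.d.\ $N(0,\Gamma_0)$ sequence for every $u$.

\emph{Step 3: distance from the boundary.} Fix $u,v\in[0,1]$ with $\Delta:=T|u-v|\le1$, and write $x_{t,k}=x_{t,k}(u)$. For every $w$ between $u$ and $v$ we have $x_{t,k}/2\le x_{t,k}(w)\le2x_{t,k}$. Put
\[
g_s=\eps^{-1}|m_{t,k}|\,x_{t,k}^{-1/3}\id\{x_{t,k}\le2\}\quad(s\in I_{t,k}),\qquad V=\int_0^{nT}g_s^2\diff s .
\]
By \eqref{eq:phi}, the functions $\sigma_u(s,\cdot)$ and $\sigma_v(s,\cdot)$ are bounded by $Cg_s$ and have Lipschitz constant at most $Cg_s$.

On either side of $uT$, the $j$th nearest integer $t$ satisfies $|t-uT|+1\ge j$. Hence
\begin{equation}\label{eq:count}
\sum_t\id\{x_{t,k}\le2\}\le4L_k,\qquad\sum_tx_{t,k}^{-2/3}\id\{x_{t,k}\le2\}\le8L_k .
\end{equation}
With \eqref{eq:budget} and \eqref{eq:m}, this gives $\ex V\le512c_0$. The variable $V$ is a non-negative combination of squares of standard normal variables, which may be dependent. Jensen's inequality yields
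\begin{equation}\label{eq:expV}
\ex\exp\{V/(2048c_0)\}\le\sqrt2 .
\end{equation}

Let $\Theta=\max_{w\in\{u,v\}}\sup_s(1-2|Z_s^{(w)}|)^{-1}$. By the Lipschitz bounds, and because the coefficients vanish at $\pm1/2$,
\[
1\pm2Z_s^{(w)}=\exp\Big\{\int_0^s\alpha\diff W+\int_0^s(\alpha'-\alpha^2/2)\Big\}
\]
for adapted processes with $|\alpha|\le Cg$ and $|\alpha'|\le Cg^2$. Doob's $L^2$-inequality, applied to the exponential martingale of $-\frac q2\int\alpha\diff W$, shows that $\ex[\Theta^q\mid\eta]\le C_qe^{C_qV}$ for every $q\ge1$. The constant $C_q$ depends only on $q$. By \eqref{eq:expV}, for any given $q$,
\begin{equation}\label{eq:Theta}
\ex[\Theta^qe^{qV}]\le2C_q
\end{equation}
once $c_0$ is small enough. We need \eqref{eq:Theta} only for one sufficiently large $q$, determined by $\rho$, and we fix $c_0=c_0(H,\rho)$ accordingly.

\emph{Step 4: Lipschitz continuity in $u$.} The second bound in \eqref{eq:phi} gives, for $z=Z_s^{(u)}$,
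\begin{equation}\label{eq:du}
|\varphi(x_{t,k}(v),z)-\varphi(x_{t,k}(u),z)|\le8\Theta^6\frac\Delta{L_k}\,x_{t,k}\id\{x_{t,k}\le2\}.
\end{equation}
Conditionally on $\eta$ and $\id_A$, Lemma~\ref{lem:gronwall} applies to $U=Z^{(v)}-Z^{(u)}$, with $Cg$ in place of $g$ and with $f_s=C|\sigma_v(s,Z_s^{(u)})-\sigma_u(s,Z_s^{(u)})|$. By \eqref{eq:du},
\[
\int_0^{kT}f^2\le C\Theta^{12}\Delta^2F_k,\qquad F_k=\eps^{-2}\sum_{l\le k}L_l^{-2}\sum_tm_{t,l}^2\id\{x_{t,l}\le2\}.
\]
Let $U_k^*=\sup_{s\le kT}|U_s|$. Take expectations in the conclusion of the lemma with $q=3\rho$. The Cauchy--Schwarz inequality, \eqref{eq:Theta}, \eqref{eq:m} and \eqref{eq:count} give
\begin{equation}\label{eq:U}
\|U_k^*\|_{3\rho}^2\le C\Delta^2\|F_k\|_{3\rho}\le C\Delta^2\eps^{-2}\sum_{l\le k}\kappa_l^2/L_l .
\end{equation}
Only components with $l\le k$ enter this bound, which is the reason for the ordering chosen in Step~2.

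From \eqref{eq:xi}, \eqref{eq:du} and the first bound in \eqref{eq:phi},
\[
|\xi_{t,k}^{(v)}-\xi_{t,k}^{(u)}|\le\frac C\eps|m_{t,k}|\Big\{\Theta U_k^*+\Theta^6\frac\Delta{L_k}x_{t,k}\id\{x_{t,k}\le2\}\Big\}.
\]
Write $j=|t-uT|+1$, so that $x_{t,k}=j/L_k$. H\"older's inequality, \eqref{eq:Theta} and \eqref{eq:U} yield
\[
\|X_t^{(v)}-X_t^{(u)}\|_\rho^2\le\frac{C\Delta^2}{\eps^2}\sum_{k\le n}\lambda_k\kappa_k^2\Big\{\frac1{\eps^2}\sum_{l\le k}\frac{\kappa_l^2}{L_l}+\frac{j^2}{L_k^4}\id\{L_k\ge j/2\}\Big\}.
\]
After exchanging the order of summation, the first part of the sum is at most
\[
\eps^{-2}\sum_{l\le n}\kappa_l^2d_l^2/L_l=\eps^{-2}\Lambda^{-2}\sum_{l\le n}\kappa_l^2L_l\le2\Lambda^{-2},
\]
by \eqref{eq:budget}. The second part is at most $8\Lambda^{-2}$, by \eqref{eq:tail} with $y=j/(2\Lambda)$. We conclude that
\begin{equation}\label{eq:lip}
\|X_t^{(v)}-X_t^{(u)}\|_\rho\le\frac{CT}{\eps\Lambda}|u-v| .
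\end{equation}
The triangle inequality extends this to all $u,v\in[0,1]$. For $t\notin\{1,\dots,T\}$ it is trivial.

\emph{Step 5: the array.} Take $u=v=t/T$, so that $x_{t,k}=1/L_k$. On $A$, equation \eqref{eq:xi} and the third bound in \eqref{eq:phi} give $|\xi_{t,k}+m_{t,k}-\xi_{t,k}^{(u)}|\le4|m_{t,k}|\Theta^6L_k^{-2}$. By \eqref{eq:Theta}, and by \eqref{eq:tail} with $y=1/\Lambda$,
\begin{equation}\label{eq:diag}
\|(Y_t'-X_t^{(t/T)})\id_A\|_\rho^2\le C\sum_{k\le n}\lambda_k\kappa_k^2L_k^{-4}\le C\Lambda^{-2}.
\end{equation}
Define $X_{t,T}=Y_t\id_A+X_t^{(t/T)}\id_{A^c}$. For every other sample size $T'$, define $X_{t,T'}=X_t^{(t/T')}$. By \eqref{eq:YY}, \eqref{eq:lip} and \eqref{eq:diag}, this array satisfies \eqref{eq:ls} with constant
\[
\frac{CT}{\eps\Lambda}=\frac{CT}{c_0\eps^3T^*},
\]
which is at most $K$ if $c=c_0/C$. The moment bound is clear from the definition. Finally, multiply the array, the processes $X^{(u)}$ and $Y$ by one common independent random sign. This centres the array and preserves all other properties.
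\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
Let $Y_t=(\xi_t+\theta\xi_{t-1})e$, with a unit vector $e$, i.i.d.\ standard normal $\xi_t$ and $\theta=T^{-2/5}$. Then $T^*\asymp T^{6/5}$, so Theorem~\ref{thm:hide} applies with $\eps\to0$. It suffices to show that the test rejects $Y$ with probability tending to one.

For a fixed lag $h$, the variables $U_t=Y_t\otimes Y_{t+h}-\ex[Y_t\otimes Y_{t+h}]$ are $(h+1)$-dependent with bounded second moments. Hence $\ex\|\sum_tc_tU_t\|_\HS^2\le C_h\sum_tc_t^2$ for all real $c_t$. The test statistic is $\sqrt T$ times the largest $L^2$-norm, over the lags, of $u\mapsto T^{-1}\sum_{t\le uT\wedge(T-h)}Y_t\otimes Y_{t+h}$. Taking $h=1$, it is at least $\theta\sqrt{T/3}-O_\pr(1)$, which tends to infinity.

The local centring in the bootstrap is given by a non-negative matrix with row sums one and column sums at most two. It removes the constant mean and has operator norm at most $\sqrt2$. A centred block sum of length at most $\ell$ therefore has second moment $O(\ell)$, and each bootstrap statistic has bounded second moment. Thus the expected $p$-value tends to zero.
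\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scalar}]
Here $r(h)=\theta^hI$ for $h\ge1$, so (M) holds with $H=2$ if $\theta\le1/2$. Moreover, $\kappa_k^2=\theta^2/(1-\theta^2)$ and $d_k\asymp\theta k^{-(b-1)/2}$, uniformly in $k$. Proposition~\ref{prop:formula}(i) gives
\[
\frac1{T^*}\asymp\theta^3\int_0^{\theta^{-2}}(1+x)^{-(b-1)/2}\diff x,
\]
from which the three cases follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
Put $\vartheta=\theta\langle f,g\rangle$ and $\sigma^2=\langle\Gamma_0g,g\rangle$. Then $\sigma^2\to\langle\Gamma_Bg,g\rangle>0$, and
\[
\Gamma_0=\Gamma_B+\theta^2\sigma^2f\otimes f,\qquad\Gamma_h=\theta\vartheta^{h-1}f\otimes\Gamma_0g\quad(h\ge1).
\]
Thus $r(h)=\vartheta^{h-1}r(1)$, where $r(1)$ has rank one and norm at most one. For $|\vartheta|\le1/2$, condition (M) holds with $H=2$, and $P(0)\le4/3$. By the Sherman--Morrison formula,
\[
P(y)=\frac1{1-\vartheta^2}\cdot\frac{\theta^2F(y)}{1+\sigma^2\theta^2F(y)}\cdot\big\langle(\Gamma_0+y^2)^{-1}\Gamma_0g,\Gamma_0g\big\rangle .
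\]
The last factor lies between $\|\Gamma_0g\|^2/(\lambda_1+y^2)$ and $\sigma^2$. Hence $P(y)\asymp\min\{1,\theta^2F(y)\}$ uniformly in $y\le1$. The range $y>1$ contributes $O(\theta^3)$ to $\int P^{3/2}$, which is at most of the order of the integral over $(0,1)$. Proposition~\ref{prop:formula}(ii) now gives \eqref{eq:rank}.

In the Brownian case the eigenvalues of $\Gamma_B$ are of order $k^{-2}$, so $F(y)\asymp\sum_kk^{-2s-1}/(k^{-2}+y^2)$ for $y\le1$. This is of order $y^{-2(1-s)}$ if $s<1$, and it is $O(\log(e/y))$ if $s\ge1$. For $s>2/3$ the function $F^{3/2}$ is integrable on $(0,1)$, and \eqref{eq:rank} is of order $\theta^3$. For $s\le2/3$, split the integral at $y=\theta^{1/(1-s)}$. This gives the order $\theta^3\log(1/\theta)$ if $s=2/3$, and $\theta^{1/(1-s)}$ if $s<2/3$.
\end{proof}

\end{document}
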